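# Optimal factoring as a lower bound for monotone circuits that compute the MPE probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a belief network with evidence, the probability of the most probable explanation (MPE) can be computed by combining the network's $m$ tables in an order called a factoring. Li and D'Ambrosio asserted that an optimal factoring cannot be improved upon. We prove lower bounds of this kind for monotone circuits, that is, programs without branching whose operations are nondecreasing. The table entries are treated as independent inputs, and the bounds hold for every structure and all domain sizes.

First, a circuit using $\times$, $+$, max and min cannot save even one multiplication over the optimal factoring. This remains true for the $l$-th MPE and for approximation within any fixed factor. Second, a circuit with arbitrary monotone real gates that computes the MPE probability needs at least $M$ gates, where $M$ is the least possible size of the largest product table in a factoring. Comparing this probability with a threshold needs $M/(m-1)^2$ gates. These two bounds place no limit on the precision of the inputs. Finally, we give a tree network on which the MPE probability for a subset of variables needs exponentially many monotone gates.

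## 1 Introduction

A *most probable explanation* of some evidence is an instantiation of the unobserved nodes of a belief network that has the largest probability. Li and D'Ambrosio [1] compute it by multiplying tables two at a time and maximizing out each variable as early as possible. They obtain further explanations from the stored results, and state without proof that an optimal factoring gives the best achievable complexity. Once the factoring is chosen, their computation of the first probability is a fixed sequence of multiplications and comparisons. We ask whether another fixed sequence, perhaps with other operations, could be much shorter.

The relevant lower bound methods fall into two groups. The first works over one semiring, such as $(\max,\times)$ [2, 3, 4, 5]. It gives sharp bounds, but it does not let a comparison return its smaller operand. That operation is needed for the second MPE. It can also help in finding an optimum: Jukna and Seiwert [6] showed that allowing both max and min reduces the cost of the minimum spanning tree problem from exponential to cubic.

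The second group allows arbitrary monotone gates and studies Boolean inputs [7, 8]. These methods have not, to our knowledge, determined the cost of each network structure. The natural Boolean version can in fact be easy. With binary variables, pairwise tables and zero–one entries, it is 2-SAT, which has polynomial monotone circuits whatever the treewidth.

In this paper we use inputs on which *all explanations tie*. The tie is preserved when weight is moved between two tables that share a variable. We show that these moves force a gate that carries a partial result to fix the variables on the boundary of that result, just as an entry of a product table does.

Section 2 defines factorings and circuits. Section 3 determines the exact number of multiplications (Theorem 1). Section 4 treats arbitrary monotone gates (Theorems 2 and 3). Section 5 considers a subset of the variables (Theorem 4). Section 6 discusses related work, and Section 7 summarizes the results and their limits.

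## 2 Factorings and circuits

A *structure* consists of finitely many variables, each with at least two states, and $m\ge2$ tables. Table $i$ has a scope $S_i$ and one entry for each instantiation of $S_i$. Every variable belongs to some scope. We write $N$ for the total number of entries, $[m]$ for $\{1,\dots,m\}$, and $D(U)$ for the number of instantiations of a set $U$ of variables.

A full instantiation $x$ *selects* one entry $p_i(x)$ of each table. Let $\mathrm{MPE}_l(p)$ be the $l$-th largest of the products $\prod_i p_i(x)$, counted with multiplicity.

Unless stated otherwise, the entries are independent inputs in $(0,1]$. The algorithm of [1] is correct on all such inputs. They also arise in belief networks: make each variable a root with a uniform prior, and let $p_i$ be the likelihood of an observed child of $S_i$.

We often use the logarithms $\theta=\log p$. For $P\subseteq[m]$ put
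$$\theta(P,x)=\sum_{i\in P}\theta_i(x).$$
We call $\theta([m],x)$ the *total* of $x$, and write $F(\theta)$ for the largest total.

**Factorings.** The *boundary* $\partial P$ is the set of variables that occur both in a table of $P$ and in a table outside $P$. A *factoring* is a rooted binary tree whose leaves are the tables. The result at a node with leaf set $P$ is a table over $\partial P$, since the other variables of $P$ have been maximized out. A node whose children have leaf sets $P$ and $Q$ therefore costs $D(\partial P\cup\partial Q)$ multiplications. Define

- $C$: the least total cost of a factoring;
- $M$: the least possible cost of the most expensive node of a factoring.

Then $M\le C\le(m-1)M$. An optimal factoring computes $\mathrm{MPE}_1$ with $C$ multiplications and at most $C+N$ comparisons.

Let $H$ be the graph on the variables that occur in at least two tables, with an edge whenever two of them share a scope. The sets $\partial P\cup\partial Q$ of a factoring are the bags of a tree decomposition of $H$. The converse construction appears in Lemma 3. Thus $M=d^{w+1}$ when all variables have $d$ states and $H$ has treewidth $w$.

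For example, the six-node binary network in [1] has tables over $a$, $b$, $ac$, $abd$, $cd$ and $d$ once its childless nodes are eliminated. The factoring
$$\big(((b*abd)*(ac*cd))*d\big)*a$$
costs $8+8+4+4+2=26$. In any factoring, some bag contains $abd$, some bag contains $acd$, and only the root bag can have fewer than two variables. Hence $C=26$ and $M=8$.

**Circuits.** A circuit is an acyclic network of two-input gates with one output. It may depend arbitrarily on the structure.

A *basic circuit* starts from the entries and positive constants, and uses the gates $\times$, $+$, max and min.

In a *monotone circuit*, each input node holds a nondecreasing real function of one entry. Each gate is any real function that is nondecreasing, in the coordinatewise order, on the pairs of values it receives. Gates need not be continuous or computable. Every basic circuit is monotone. Input nodes can absorb any increasing change of scale, such as the change from $p$ to $\theta$.

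## 3 The number of multiplications for the $l$-th MPE

In this section we first construct one input at which the value of a partial product reveals its boundary states. We then count the gates needed to hold these values.

### 3.1 An input on which all explanations tie

**Lemma 1** *Let $\beta_1,\dots,\beta_m$ be real numbers. Arbitrarily close to the input whose table $i$ is constantly $\beta_i$, there is an input $\lambda$ such that:*

*(a) all instantiations have the same total;*

*(b) if $\lambda(P,x)=\lambda(Q,y)$, then $P=Q$, and $x$ and $y$ agree on $\partial P$.*

Proof: Take a parameter $\gamma_i$ for each table, and a parameter $\gamma_{i,v}(s)$ for each $v\in S_i$ and each state $s$ of $v$. Impose the constraints $\sum_{i:\,v\in S_i}\gamma_{i,v}(s)=0$, and put
$$\lambda_i(x)=\beta_i+\gamma_i+\sum_{v\in S_i}\gamma_{i,v}(x_v).$$
Every total equals $\sum_i(\beta_i+\gamma_i)$, which gives (a).

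Each $\lambda(P,x)$ is an affine function on the parameter space. If $P\ne Q$, then $\lambda(P,x)$ and $\lambda(Q,y)$ differ in the coefficient of some $\gamma_i$.

Suppose instead that $P=Q$ and $x_v\ne y_v$ for some $v\in\partial P$. Choose tables $j\in P$ and $k\notin P$ containing $v$. Set $\gamma_{j,v}(x_v)=1$, $\gamma_{k,v}(x_v)=-1$, and all other parameters to zero. The two functions then differ by 1.

So (b) holds outside finitely many hyperplanes, and we can choose arbitrarily small parameters that avoid them. □

### 3.2 Counting the operations

On the logarithmic scale, multiplications become additions. Consider a circuit with gates $+$, max and min whose only constant is 0. A *selection* chooses one operand at each max or min gate. Under a selection, every node becomes a linear form in the inputs with nonnegative integer coefficients.

A selection is *valid* at $\theta$ if every node's form gives its actual value at $\theta$. Every input has a valid selection. By continuity, the set of inputs at which a given selection is valid is closed.

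**Lemma 2** *Let $\lambda$ satisfy Lemma 1(b). Suppose that for every $x$ there is a selection, valid at $\lambda$, under which the output is the form $\theta([m],x)$. Then the circuit has at least $C$ additions and at least $(M-1)/2$ max and min gates. This holds even if the circuit has further inputs.*

Proof: Fix such a selection for each $x$. Starting at the output, follow both operands of each addition and the selected operand of every other gate. Say that $x$ *uses* the nodes and wires reached.

All coefficients are nonnegative integers. So every used node has the form $\theta(P,x)$ for some $P$, and the operands of a used addition have disjoint sets $P$ and $Q$. Call the addition a *join* if both sets are nonempty. After discarding zero operands and contracting nodes with one child, we obtain a factoring whose inner nodes are joins used by $x$. These are distinct gates, because their sets $P\cup Q$ are distinct.

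At the single input $\lambda$, the operands of a join have the values $\lambda(P,x)$ and $\lambda(Q,x)$. By Lemma 1(b), every instantiation that uses this gate $g$ gives it the same sets $P,Q$ and agrees with $x$ on $\partial P\cup\partial Q$. Hence $c(g)=D(\partial P\cup\partial Q)$ depends only on $g$, and a uniformly random $x$ uses $g$ with probability at most $1/c(g)$. The number of gates that are joins is therefore at least
$$\sum_{\text{joins }g} c(g)\Pr[x\text{ uses }g]
=\mathbb E_x\sum_{\text{joins }g\text{ used by }x}c(g)\ \ge\ C .$$

For the second bound, choose for each $x$ a used join $g$ with $c(g)\ge M$, and follow used wires from $g$ to the output. Assign to $x$ the first wire that enters a max or min gate, or the output wire if there is none. Any instantiation that uses this wire also uses $g$, since only additions lie between them. So each wire is assigned to at most a $1/M$ fraction of the instantiations. With $s$ max and min gates there are at most $2s+1$ such wires, and hence $2s+1\ge M$. □

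**Theorem 1** *Fix a structure, a rank $l$ not exceeding the number of instantiations, and a factor $\rho\ge1$. Suppose the output of a basic circuit is within a factor $\rho$ of $\mathrm{MPE}_l(p)$ for all $p\in(0,1]^N$. Then the circuit has at least $C$ multiplications and at least $(M-1)/2$ other gates. For $l=1$, the least number of multiplications is exactly $C$.*

Proof: Substitute $p=e^{t\theta}$ with $\theta\le0$, apply $\frac1t\log$ to the value of every node, and let $t\to\infty$. Multiplications become additions, additions become max gates, and constants become 0. The max and min gates are unchanged. The factor $\rho$ disappears, so the new circuit computes the $l$-th largest total exactly.

Take $\lambda$ from Lemma 1 with all entries negative, and fix $x$. Distinct instantiations have distinct linear forms as totals, so there is an input $\delta$ with all totals distinct. By renaming the states of each variable, we may assume that $x$ has rank $l$ under $\delta$. By Lemma 1(a), it also has rank $l$ under $\lambda+\varepsilon\delta$ for $\varepsilon>0$. For small $\varepsilon$, the output thus equals $\theta([m],x)$ on a neighborhood of $\lambda+\varepsilon\delta$.

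Consider $\theta([m],x)$ together with the output forms of all selections. Choose a point of that neighborhood, within $\varepsilon$ of $\lambda+\varepsilon\delta$, at which distinct members of this finite set have distinct values. A selection valid there has output form $\theta([m],x)$.

As $\varepsilon\to0$ along a sequence, one selection occurs infinitely often. It is valid at $\lambda$ by closedness. Lemma 2 now gives the lower bounds, and an optimal factoring attains $C$ when $l=1$. □

The probability of the evidence is within a fixed factor of $\mathrm{MPE}_1$, so the lower bounds hold for it too.

We can also let the circuit exploit the normalization of conditional distributions, at the price of one state per variable.

**Corollary 1** *Consider a belief network with at least two nodes and no evidence, in which node $v$ has $d_v+1\ge3$ states. Let $C$ be the optimal factoring cost of the same graph with $d_v$ states at node $v$, and let $l\le\prod_v d_v$. A circuit of $\times$, max and min gates, without constants, that computes $\mathrm{MPE}_l$ for all positive conditional distributions has at least $C$ multiplications.*

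Proof: Call the last state of each node *spare*. Start from the tables in which every row gives a small probability $\varepsilon_0$ to the spare state and $(1-\varepsilon_0)/d_v$ to each other state. Near this point, the instantiations without spare states are more probable than all others. The entries for non-spare states of the child are free coordinates, and the row sums determine the remaining entries.

Take logarithms. Apply Lemma 1 and the preceding proof to the entries that involve no spare state. Only the choice of a point separating finitely many forms needs checking. The entries are pairwise nonproportional polynomials of degree one in the free coordinates. By unique factorization, distinct monomials in the entries are distinct polynomials in those coordinates, so such points are dense. □

## 4 Circuits with arbitrary monotone gates

An arbitrary gate may round its operands or interleave their digits, so its value need not be a partial product. In this section we recover a set of tables from a gate by comparing its values on different inputs. We first show which properties of these sets imply a lower bound, and then construct the sets in two ways.

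### 4.1 Labelling a circuit

A *labelling* assigns a set $T_g(x)\subseteq[m]$ to each node $g$ and instantiation $x$, subject to three rules.

1. The label of the output is $[m]$, and the label of an input node has at most one element.
2. The label of a gate is contained in the union of the labels of its operands.
3. If $T_g(x)=T_g(y)=P$, then $x$ and $y$ agree on $\partial P$.

A *bramble* in a graph is a family of nonempty connected vertex sets, any two of which intersect or are joined by an edge. We use the theorem of Seymour and Thomas [9]: if a graph has no tree decomposition with all bags of size at most $K$, then it has a bramble such that every set meeting all its members has more than $K$ vertices.

**Lemma 3** *If $M\ge2$, then $H$ has a bramble such that every set $U$ meeting all its members satisfies $D(U)\ge M$.*

Proof: For a sufficiently large number $R$, put $w_v=\lceil R\log D(\{v\})\rceil$ and $K=\lfloor R\log(M-\frac12)\rfloor$. Then $\sum_{v\in U}w_v\le K$ exactly when $D(U)<M$. Form $H'$ by replacing each vertex $v$ of $H$ with a clique of size $w_v$, and joining the cliques of adjacent vertices completely.

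Suppose $H'$ has a tree decomposition with bags of size at most $K$. Replace each bag by the set of those $v$ whose entire clique it contains. Every clique of $H'$ lies in some bag, and an intersection of subtrees is a subtree. So this is a tree decomposition of $H$, and its bags $U$ satisfy $D(U)<M$.

Attach each table to a bag containing those of its variables that belong to $H$. Working towards a root, combine at each bag, one at a time, the attached tables and the results from its children. The boundary of every operand lies in that bag. All nodes of the resulting factoring cost less than $M$, a contradiction.

The Seymour–Thomas theorem therefore gives a bramble in $H'$. Its projection is a bramble in $H$. If $U$ meets all projected members, then the cliques of $U$ meet all original members. Hence $\sum_{v\in U}w_v>K$. □

**Lemma 4** *Suppose a circuit has a labelling in which each node receives at most $r$ distinct labels other than $\emptyset$ and $[m]$, where $r\ge1$. Then it has at least $M/r^2$ gates.*

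Proof: By rule 1 the output is a gate, which settles the case $M=1$. Otherwise take the bramble of Lemma 3, which is nonempty. Call $P\subseteq[m]$ *heavy* if, for some member $X$ of the bramble, $P$ contains every table whose scope meets $X$. The set $[m]$ is heavy. A set of at most one table is not, since each vertex of $H$ occurs in at least two tables.

Given $x$, take the first gate $g$ in topological order whose label is heavy. Let $P$ and $Q$ be the labels of its operands. Neither is heavy, but $P\cup Q$ is heavy by rule 2. In particular, neither is $\emptyset$ or $[m]$.

We claim that $\partial P\cup\partial Q$ meets every member of the bramble. Let $X_0$ witness that $P\cup Q$ is heavy, and suppose a member $X$ avoids $\partial P\cup\partial Q$. Some table meets both $X_0$ and $X$. It lies in $P\cup Q$, say in $P$. Since $X$ is connected and avoids $\partial P$, every table meeting $X$ lies in $P$. Then $P$ is heavy, a contradiction.

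Thus $D(\partial P\cup\partial Q)\ge M$. By rule 3, all instantiations that yield the same triple $(g,P,Q)$ agree on $\partial P\cup\partial Q$. So there are at least $M$ triples, and each gate belongs to at most $r^2$ of them. □

Below, $\mathbf 1$ is the input with all entries 1, and $\mathbf 1_j$ is the input equal to 1 on table $j$ and 0 elsewhere.

### 4.2 Computing the MPE probability

**Theorem 2** *Suppose the output of a monotone circuit is a strictly increasing function of $F(\theta)$ on a real cube $[a,b]^N$ with $a<b$. Then the circuit has at least $M$ gates. In particular, this holds for every monotone circuit that computes $\mathrm{MPE}_1$.*

Proof: Rescale so that the cube is $[-3,0]^N$. Let $L$ be the linear space of inputs on which all instantiations have the same total. It contains every $\mathbf 1_j$. Let $\Lambda$ be the nonempty open subset of $L$ with all entries in $(-2,-1)$. For $\lambda\in\Lambda$, let $\lambda|x$ agree with $\lambda$ on the entries selected by $x$ and equal $-3$ elsewhere.

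Put $j\in T_g(x,\lambda)$ if, for some rational $\eta\in(0,1)$, there are arbitrarily small $t>0$ with
$$g(\lambda|x)>g\big(\lambda+t(\eta\mathbf 1-\mathbf 1_j)\big).\tag{1}$$

Rule 1 holds at the output, because the two inputs in (1) have largest totals $F(\lambda)$ and $F(\lambda)+t(m\eta-1)$. It holds at input nodes, because the first input can exceed the second only in table $j$. Whenever (1) holds at a gate, it holds at one of its operands. One operand does so for arbitrarily small $t$, which gives rule 2.

*Claim.* There is a $\lambda\in\Lambda$ with the following property for all $g,x,y,j,k$. Suppose that $j\in T_g(x,\lambda)$ and $T_g(y,\lambda)\ne\emptyset$. Suppose also that either $k=j$, or $x$ and $y$ differ on a variable of $S_j\cap S_k$. Then $k\in T_g(y,\lambda)$.

The case $k=j$ shows that each node has at most one nonempty label. The other case gives rule 3. The theorem then follows from Lemma 4 with $r=1$.

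To prove the claim, fix $g,x,y,j,k$ such that $k=j$ or $x,y$ differ on some $v\in S_j\cap S_k$. There is a $\delta\in L$ that vanishes on the entries selected by $x$ and equals $\mathbf 1_j-\mathbf 1_k$ on those selected by $y$. If $k=j$, take $\delta=0$. Otherwise let $\delta$ be $+1$ on the entries of table $j$ with $v=y_v$, be $-1$ on the entries of table $k$ with $v=y_v$, and be 0 elsewhere.

For rationals $\eta,t_0\in(0,1)$, let $E$ be the set of $\lambda\in\Lambda$ such that (1) holds for arbitrarily small $t$, the set $T_g(y,\lambda)$ is nonempty, and
$$g\big(\lambda+t(\tfrac{\eta}{5}\mathbf 1-\mathbf 1_k)\big)\ge g(\lambda|y)\qquad\text{for all }0<t<t_0.\tag{2}$$
Every $\lambda$ that violates the claim lies in one of countably many such sets. By the Baire category theorem, it suffices to show that $E$ is nowhere dense in $\Lambda$.

We use the following observation. If $\nu\in E$ and an input $\mu$ is strictly below $\nu$ in every entry, then
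$$g(\nu|x)>g(\mu)\quad\text{and}\quad g(\nu|y)>g(\mu).\tag{3}$$
Indeed, both labels are nonempty at $\nu$, and the points that witness this in (1) lie above $\mu$ when $t$ is small.

Suppose $E$ is dense in an open ball of $\Lambda$, and take $\lambda\in E$ in that ball. Choose a small $t<t_0$ satisfying (1), and put $h=t\eta/5$. If $t$ is small enough, the three points
$$\lambda-t\mathbf 1_j+t\delta+4h\mathbf 1,\qquad \lambda-t\mathbf 1_k+3h\mathbf 1,\qquad \lambda+h\mathbf 1$$
lie in the ball. Choose $\nu_1,\nu_2,\nu_3\in E$ that differ from them, respectively, by less than $h/2$ in every entry. By the choice of $\delta$, the following inequalities hold in every entry:
$$\nu_1|x\le\lambda-t\mathbf 1_j+5h\mathbf 1,\qquad \nu_2|y<\nu_1,\qquad \nu_3+h\mathbf 1-t\mathbf 1_k<\nu_2,\qquad \lambda<\nu_3 .$$
Monotonicity and (1)–(3) now give
$$\begin{aligned}
g(\lambda)&\ge g(\lambda|x)>g(\lambda-t\mathbf 1_j+5h\mathbf 1)\ge g(\nu_1|x)>g(\nu_2|y)\\
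&>g(\nu_3+h\mathbf 1-t\mathbf 1_k)\ge g(\nu_3|y)>g(\lambda).
\end{aligned}$$
This contradiction proves the claim. □

Factoring uses at most $2(m-1)M+N$ gates. Apart from the input size, Theorem 2 is therefore tight within a factor $2(m-1)$.

The entries must be independent inputs here, as an idea of Rosenbloom [11] shows. Suppose a circuit receives both $p$ and $1-p$ for each row of a binary network with positive entries. For $a,b\in(0,1)$ with binary digits $a_i,b_i$, the gate $\sum_i(2a_i+b_i)5^{-i}$ is monotone and injective. A tree of these gates packs all the numbers $p$ into one number $u$, and the dual gates compute $-u$ from the numbers $1-p$. Distinct pairs $(u,-u)$ are incomparable, so one more monotone gate can output any function of the network.

### 4.3 Comparing the MPE probability with a threshold

The preceding proof varies the value of $F$, so it does not apply to a circuit that tests one threshold. For this case we replace Baire's theorem with a Ramsey theorem.

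Let $A$ be a finite alphabet. A *$k$-parameter word* is a word over $A$ and $k$ additional symbols, each of which occurs. Substituting $u\in A^k$ for these symbols in $W$ gives a word $W(u)$. A one-parameter word is called a *line*.

We use the following case of the Graham–Rothschild theorem [10]. For every $A$ and $c$ there is an $n$ such that, whenever the lines of length $n$ are colored with $c$ colors, there is a four-parameter word $V$ of length $n$ such that all lines obtained by substituting a line of length four into $V$ have the same color.

**Theorem 3** *For every structure there is an integer $R$ with the following property. Suppose that, among integer inputs in $[-R,R]^N$, a monotone circuit has a larger output on every input with $F>0$ than on every input with $F\le0$. Then it has at least $M/(m-1)^2$ gates.*

*The same bound holds for monotone circuits on $(0,1]^N$ that decide whether $\mathrm{MPE}_1>\tau$ for a fixed $\tau\in(0,1)$, or that approximate $\mathrm{MPE}_1$ within a fixed factor.*

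Proof: Put $b_j=\mathbf 1-m\mathbf 1_j$. For distinct tables $j,k$, a variable $v\in S_j\cap S_k$ and a state $s$ of $v$, define a *mixed* input as follows. On tables $j$ and $k$ it equals $b_j$ where $v=s$ and $b_k$ where $v\ne s$. On all other tables it equals 1. Let $A$ consist of $0$, the $b_j$ and the mixed inputs. Every instantiation has total 0 on every member of $A$.

We may assume that the circuit has fewer than $M$ gates and no unused input nodes, and hence at most $3M$ nodes. Take $n$ from the Graham–Rothschild theorem, with one color for each way of assigning subsets of $[m]$ to all pairs of a node and an instantiation. Put $R=mn+1$.

For $w\in A^n$, let $\sigma(w)$ be the sum of its letters. Let $\alpha(x,w)$ equal $\sigma(w)+\mathbf 1$ on the entries selected by $x$, and $-R$ elsewhere. Then $F(\sigma(w))=0$ and $F(\alpha(x,w))>0$. Color a line $W$ by the family of sets
$$T_g(x)=\{\,j:\ g(\alpha(x,W(0)))>g(\sigma(W(b_j)))\,\}.$$

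If the parameter occurs $t\ge1$ times in $W$, then $\sigma(W(b_j))=\sigma(W(0))+tb_j$. So $\alpha(x,W(0))$ can exceed this input only in table $j$. Rules 1 and 2 follow as before. For fixed $g$, all sets $T_g(x)$ are initial segments of one ordering of $[m]$. There are therefore at most $m-1$ of them other than $\emptyset$ and $[m]$.

Take a four-parameter word $V$ whose lines have a common color. We show that this color satisfies rule 3.

Suppose $T_g(x)=T_g(y)=P$, but $x_v\ne y_v$ for some $v\in\partial P$. Choose tables $j\in P$ and $k\notin P$ containing $v$, and let $\mu$ be the mixed input for $j,k,v,y_v$. For $u\in A^4$ and $z\in\{x,y\}$, write
$$B(u)=g(\sigma(V(u))),\qquad G_z(u)=g(\alpha(z,V(u))).$$
Because the lines have a common color, for any one position and any letters in the other three,
$$B(\dots b_k\dots)\ \ge\ G_z(\dots0\dots)\ >\ B(\dots b_j\dots).$$
Moreover, $G_x$ does not distinguish $\mu$ from $b_k$, and $G_y$ does not distinguish $\mu$ from $b_j$. Hence
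$$\begin{aligned}
B(b_k,\mu,\mu,b_j)&\ge G_x(0,\mu,\mu,b_j)=G_x(0,b_k,b_k,b_j)>B(b_j,b_k,b_k,b_j)\\
&\ge G_y(b_j,0,b_k,b_j)=G_y(\mu,0,b_k,\mu)>B(\mu,b_j,b_k,\mu).
\end{aligned}$$
The last word is a rearrangement of the first, and the argument applies in any order of the four positions. So every rearrangement has another with a smaller value of $B$, which is impossible. Rule 3 holds, and Lemma 4 with $r=m-1$ gives the bound.

For a threshold $\tau$, substitute $p=\tau^{1/m}e^{\varepsilon\theta}$, with $\varepsilon>0$ small enough that $p\le1$. For approximation within a factor $\rho>1$, substitute $p=\rho^{3(\theta-R)}$. In both cases the circuit separates the integer inputs as required. □

## 5 The MPE for a subset of variables

For a queried subset, the other variables are summed out before the maximum is taken. The algorithm of [1] maximizes over a queried variable only when its table contains no variable still to be summed. This can produce exponential tables even on a tree. We give an example in which no choice of monotone gates avoids an exponential cost.

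**Theorem 4** *For $q\ge3$ and $d\ge2$, there is a tree network with $O(q^3d^3)$ entries, consisting of a hidden root, $q$ queried leaves with $d$ states, and one observed leaf $e$, with the following property. Every monotone circuit that computes $\max_x p(x,e)$ from the likelihood table of $e$, all other tables being fixed, has at least $d^q$ gates.*

Proof: The root $h$ is uniform over the $K=\binom q2d^2$ tuples $(u,v,a,b)$, where $u<v$ are queried leaves and $a,b$ are states. Given this tuple, leaf $u$ equals $a$, leaf $v$ equals $b$, and the other queried leaves are uniform. Write $\theta_{uv}(a,b)=p(e\mid h=(u,v,a,b))$. Then
$$\max_x p(x,e)=\frac1{Kd^{q-2}}\ \max_x\sum_{u<v}\theta_{uv}(x_u,x_v).$$
This is a strictly increasing function of $F(\theta)$ for the structure with one table on each pair of $q$ variables. By Theorem 2, it remains to show that this structure has $M\ge d^q$.

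In any factoring, take a lowest node whose leaves include all tables of some variable $v$. It is an inner node, since $q\ge3$. Let $P$ and $Q$ be the leaf sets of its children. Neither contains all tables of any variable. Every variable occurs in a table of $v$, and hence in a table of $P$ or $Q$. So every variable belongs to $\partial P\cup\partial Q$. □

On this network, the algorithm of [1] for a subset uses $O(q^2d^{q+2})$ operations. The MPE over all variables needs only $O(q^3d^3)$.

## 6 Related work

The weighted count in Lemma 2 follows the parse-tree method of Jerrum and Snir [2]. Komarath, Pandey and Rahul [3] turned parse trees into tree decompositions and obtained the bound $\Theta(d^{w+1})$ for monotone arithmetic circuits on each fixed graph of treewidth $w$. This is the closest earlier result, and the case of Theorem 1 with only max and $\times$ gates is a refinement of those arguments. Korhonen [4] proved a $(\max,+)$ lower bound of $2^{\Omega(w/\Delta)}$ for weighted independent set on every graph of treewidth $w$ and maximum degree $\Delta$. Kluk and Nederlof [5] proved $\Omega(2^k)$ for particular graphs of pathwidth $k$. Hertrich and Stargalla [12] proved lower bounds for tropical circuits with scalar multiplication gates. These models do not combine max with min, and they do not allow arbitrary gates.

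Monotone real circuits were introduced by Pudlák [7]. Following a strict inequality from a gate to an operand is the Karchmer–Wigderson argument, in the form studied by Hrubeš and Pudlák [13]. Charging each instantiation to a first heavy gate is in the spirit of Haken's bottleneck counting [14]. The weight transfers that preserve ties are the familiar reparametrizations of max-sum problems [15]. Perturbing a highly degenerate input resembles Erickson's adversary argument [16], and Ramsey theory was used for decision-tree bounds by Moran, Snir and Manber [17].

## 7 Conclusion

We have shown that factoring governs the monotone circuit complexity of the MPE probability on every structure with independent table entries. First, it gives the exact number of multiplications for circuits using $\times$, $+$, max and min. Second, apart from the input size, arbitrary monotone gates can save at most a factor linear in the number of tables, or a cubic factor for a threshold test. Third, the exponential cost of querying a subset can be unavoidable for such circuits even on a tree.

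These results concern circuits that compute or test the probability. They do not cover subtraction, division, or branching on the data, which the next-MPE procedure of [1] uses. They also do not address that paper's assertion about space. Two questions remain open: whether $M$ can be replaced by $C$ in Theorem 2, and whether Theorem 3 holds for entries with polynomially many bits.
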